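# A tight lower bound for finite-precision local learning in linear resistive networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive Learning trains a network of adjustable resistors by local updates and leaves all communication to Kirchhoff's laws. With Nesterov acceleration, its cost after $t$ rounds is $O(KR^2/t^2)$. Here $K$ is a Lipschitz constant of the gradient on a box of conductances containing a solution, and $R$ bounds the initial distance to that solution. We show that no local rule with finite precision and finite tuning range improves this worst-case guarantee by more than an absolute constant. The rule may use unlimited memory and computation, leave the box, and let every resistor broadcast a short message in each round. The size of the hard network and its number of training samples are polynomial in $t$ and in the number of bits of precision. For deterministic rules with a fixed tuning range and no broadcasts, two samples give the same bound with a global Lipschitz constant, up to the squared number of bits.

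**Index Terms.** Energy-based learning; Resistive networks; Lower bounds; Distributed optimization

## I. Introduction

Energy-based learning algorithms, such as Contrastive Learning [4], Equilibrium Propagation [5] and Coupled Learning [6], allow an analog circuit to be trained without a central processor [7]. Each resistor is adjusted using only the voltage across it. Since that voltage depends on every conductance in the network, the circuit itself serves as a communication channel.

Huijzer, Chaffey, Besselink and van Waarde [1] proved that Contrastive Learning converges in linear networks without hidden nodes. They showed that it is projected gradient descent on a smooth convex cost, and suggested that other optimization methods could yield better learning rules. Van Waarde, Scellier and Nguyen [2] extended the theory to nonlinear resistors, with parameters in a compact convex set. They report a rate of $O(1/t)$ and, from related work, a rate of $O(1/t^2)$ with Nesterov acceleration. McGinnis, Li and Mori [3] obtained local exponential convergence of other rules, at a rate that depends on the network. We know of no corresponding lower bound for the class of all local rules.

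The classical lower bounds for smooth convex optimization [8], [9] do not answer this question. Like their analogues for linear systems [10], they assume that the problem is hidden behind an oracle. In a circuit the resistors jointly hold the training data, and they measure much more than a gradient. Bounds for distributed optimization [11], [12] restrict the operations of the agents, so that information advances one step per round. A circuit has no such restriction, because highly conductive branches can connect distant nodes in a single relaxation.

In this paper, we show that the accelerated rate is nevertheless optimal. Our main result, Theorem 2, covers every rule that measures voltages to $b$ bits and keeps its conductances within a range of $2^b$. For each horizon $t$, and each $b$ exceeding a constant multiple of $\log(t+1)$, it gives a network with $O(bt^3)$ branches and $O(bt^2)$ samples on which all such rules have cost $\Omega(KR^2/t^2)$. The implied constant does not depend on $b$. The Lipschitz constant $K$ is taken over a box of conductances, which the rule is free to leave. Theorem 8 treats two samples and a global Lipschitz constant, for a smaller class of rules and with a loss of a factor $b^2$.

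The proof connects circuit theory to communication complexity, a viewpoint on optimization that goes back to Tsitsiklis and Luo [13]. We construct a network whose trained conductances encode a product of orthogonal matrices applied to a vector. Kron reduction [14] limits the information that one relaxation carries along this network. We finish with an argument modelled on the pointer chasing bound of Nisan and Wigderson [15]. Our separate treatment of high-variance directions is inspired by [16], [17], and the comparison of orthogonal with Gaussian matrices is a known device [18].

Section II describes the networks and the learning rules, and Section III recalls the accelerated algorithm. The main result is stated and proved in Section IV. Section V treats two samples, and Section VI concludes.

### A. Notation

The vector of ones is $\mathbf 1$, and $e_i$ is the $i$-th standard basis vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. A Haar matrix is a uniformly distributed element of the orthogonal group $O(d)$. A box is a product of closed, possibly unbounded, intervals. All functions are assumed to be measurable.

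## II. Problem formulation

### A. Resistive networks

We use the model of [1]. A connected graph has $B$ branches, and its nodes are divided into inputs and outputs. Its incidence matrix has corresponding row blocks $D_I$ and $D_O$. We take the smallest allowed conductance as the unit, so that the vector of conductances $g$ lies in $\mathcal C:=[1,\infty)^B$. Let $G=\operatorname{diag}(g)$ and $L(g)=D_OGD_O^\top$.

The data are matrices $P_I$ and $P_O^D$ of input and desired output potentials, with one column for each of $n$ samples. We call the row belonging to a node its *position* in $\mathbb R^n$. The free output potentials are $P_O(g)=-L(g)^{-1}D_OGD_I^\top P_I$. The clamped and free voltages are
$$V^D=D_I^\top P_I+D_O^\top P_O^D,\qquad V(g)=D_I^\top P_I+D_O^\top P_O(g),$$
with rows $V_k^D$ and $V_k(g)$. The contrastive cost is
$$Q(g)=\frac1n\sum_{k=1}^B g_k\left(\|V_k^D\|^2-\|V_k(g)\|^2\right).$$

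We need the following facts from [1, Lemmas 1, 5–7 and their proofs]. The function $Q$ is convex, its partial derivatives are $(\|V_k^D\|^2-\|V_k(g)\|^2)/n$, and
$$\xi^\top\nabla^2Q(g)\xi=\tfrac2n\operatorname{tr}\left(X^\top L(g)^{-1}X\right),\qquad X=D_O\operatorname{diag}(\xi)V(g).\tag{1}$$
The matrix $L(g)^{-1}$ has nonnegative entries. Each row of $P_O(g)$ is a convex combination of the rows of $P_I$, which we call the maximum principle. Finally, $D_O^\top L(g)^{-1}D_O\preceq I$ on $\mathcal C$, so that
$$\|\nabla^2Q(g)\|\le\tfrac2n\max_k\|V_k(g)\|^2\quad\text{for } g\in\mathcal C.\tag{2}$$

The currents needed to clamp the outputs form the matrix $J(g):=D_OGV^D$, which is linear in $g$. Its row at node $u$ is denoted by $J_u$. Since $D_OGV(g)=0$, we have
$$J=L\,(P_O^D-P_O),\qquad Q=\tfrac1n\operatorname{tr}\left(J^\top L^{-1}J\right).\tag{3}$$

### B. Problem statement

Besides the graph and the data, we are given a box $\Theta\subseteq\mathcal C$, an initial guess $g^0\in\Theta$, and numbers $K,R>0$.

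**Assumption 1.** The gradient $\nabla Q$ is $K$-Lipschitz on $\Theta$, and some $g^D\in\Theta$ satisfies $Q(g^D)=0$ and $\|g^0-g^D\|\le R$.

**Definition 1.** A *$b$-bit rule* consists of one controller for each branch. Controller $k$ knows $k$, the graph, $\Theta$, $g^0$, $K$, $R$, the row $V_k^D$, and a shared random seed independent of the data. In each round, all controllers simultaneously do the following.

1. Controller $k$ sets its conductance to any value $g_k\in[1,2^b]$.
2. It reads all $n$ entries of $V_k(g)$, each with an error of at most $2^{-b}$.
3. It broadcasts $b$ bits to all other controllers.

After $t$ rounds, it selects a final conductance $g_k^t\in[1,2^b]$. Each decision may be any function of everything the controller has seen.

Objective 1 of [1] allows neither memory nor broadcasts. Subject to the limits on precision and range, Definition 1 includes the deterministic and stochastic algorithms of [1] with any step sizes. It also includes centralized methods that work from $b$-bit gradient entries, since these entries can be broadcast.

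**Problem 1.** Under Assumption 1, how small a value of $Q(g^t)$ can a $b$-bit rule guarantee?

## III. Accelerated Contrastive Learning

Our benchmark is Nesterov's method, in the form of [19]. The projection $\operatorname{proj}_\Theta$ acts on each branch separately, so no broadcasts are needed.

**Algorithm 1.** Set $\bar g^0=g^0$. For $\tau=0,1,\dots$, let $\theta=2/(\tau+2)$ and do the following.

1. Apply the conductances $\tilde g^\tau=(1-\theta)g^\tau+\theta\bar g^\tau$. From the readings, compute $\nabla Q(\tilde g^\tau)+\eta^\tau$, where $\eta^\tau$ is the resulting error.
2. Set $\bar g^{\tau+1}=\operatorname{proj}_\Theta\left(\bar g^\tau-(\nabla Q(\tilde g^\tau)+\eta^\tau)/(\theta K)\right)$.
3. Set $g^{\tau+1}=(1-\theta)g^\tau+\theta\bar g^{\tau+1}$.

**Proposition 1.** *If Assumption 1 holds and $\|\eta^\tau\|\le KR/(2t^2)$ for all $\tau<t$, then $Q(g^t)\le 8KR^2/(t+1)^2$.*

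This is a standard estimate for inexact gradients; compare [20]. A proof is included in Appendix A.

## IV. Optimality of the accelerated rate

### A. The main result

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $t\ge1$ and $b\ge C\log(t+1)$ be integers. Then there exist a graph with $B\le Cbt^3$ branches, a box $\Theta$, an initial guess $g^0$, numbers $K,R$, and a distribution on data sets with $n\le Cbt^2$ samples and potentials in $[-3,3]$, such that:*

*a) Every data set satisfies Assumption 1. Algorithm 1 is a $b$-bit rule and, for all admissible reading errors, achieves*
$$Q(g^t)\le\frac{8KR^2}{(t+1)^2}.$$

*b) There are admissible reading errors under which every $b$-bit rule satisfies, with probability at least $9/10$ over the data and the seed,*
$$Q(g^t)\ge\frac{cKR^2}{(t+1)^2}\qquad\text{and}\qquad\|P_O(g^t)-P_O^D\|_F\ge\frac cB.$$

In particular, reaching an output error below $c/B$ can require $\Omega((B/b)^{1/3})$ rounds. The condition on $b$ does not restrict the lower bound, since a rule with fewer bits is also a $b$-bit rule. We have not optimized the constants.

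The proof has four steps. We construct the network, show that a small cost reveals a certain vector, simulate the circuit by short messages, and show that such messages cannot reveal that vector in time. Throughout this section,
$$s=2t+2,\qquad m=2\cdot10^6\,bt^2,\qquad n=2m,$$
and $C$ is large enough that $m^4\le2^b$.

### B. The network

Let $H=\mathbf 1^\perp\subset\mathbb R^m$, and fix a unit vector $x_0\in H$. Let $M_1,\dots,M_{s-1}\in O(m)$ fix $\mathbf 1$ and act on $H$ as independent Haar matrices, and let $M_s=I$. Define
$$x_j=M_jx_{j-1},\qquad q_j=3\cdot\mathbf 1+x_j.$$
Then $q_j=M_jq_{j-1}$, and the entries of $q_j$ lie in $[2,4]$. Let $\iota_j$ embed $\mathbb R^m$ as the first summand of $\mathbb R^n=\mathbb R^m\oplus\mathbb R^m$ when $j$ is even, and as the second when $j$ is odd.

The network has *hubs* $u_0,\dots,u_s$, all at position $0$. The hub $u_s$ is an input, and the others are outputs. For $j=1,\dots,s$, *block* $j$ joins $u_{j-1}$ to $u_j$ by $m$ parallel *strands*. Strand $i$ has two output nodes $w$ and $w'$, at the orthonormal positions
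$$a=-\iota_{j-1}e_i,\qquad a'=\iota_jM_je_i.$$
It also has four input nodes of its own, and the following seven branches.

| Branch | Conductance | Value in $g^0$ |
|---|---|---|
| $u_{j-1}$ to $w$ | $y$ | $3$ |
| $w$ to $w'$ | $\bar y$ | $3$ |
| $w'$ to $u_j$ | $y'$ | $3$ |
| $w$ to an input at $3a-a'$ | $z$ | $2$ |
| $w$ to an input at $a+(2a-a')/m$ | $h$ | $m$ |
| $w'$ to an input at $3a'-a$ | $z'$ | $2$ |
| $w'$ to an input at $a'+(2a'-a)/m$ | $h'$ | $m$ |

One more branch, counted in block 1, joins $u_0$ to an input at $\iota_0q_0/\sqrt m$. We write its conductance as $\lambda\sqrt m$, with $\lambda=1$ in $g^0$. Thus $B=7ms+1$, and all potentials lie in $[-3,3]$. The clamped voltages in block $j$ depend only on $M_j$.

Put $f=z+h/m$ and $f'=z'+h'/m$. A subscript $j$ collects a quantity over the strands of block $j$, so that, for example, $y_j\in\mathbb R^m$. Summing the branch currents at each output node gives
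$$\begin{aligned}
J_{u_0}&=\iota_0(y_1-\lambda q_0),\\
J_{u_j}&=\iota_j(y_{j+1}-M_jy_j'),\qquad 1\le j<s,\\
J_w&=(y+\bar y-2f)\,a+(f-\bar y)\,a',\\
J_{w'}&=(y'+\bar y-2f')\,a'+(f'-\bar y)\,a.
\end{aligned}\tag{4}$$

The heavy branches $h$ and $h'$ make the curvature of $Q$ at the strand nodes as small as it is at the hubs. Their clamped voltages are nonzero, which prevents a rule from lowering the cost by increasing them indefinitely.

**Lemma 3.** *For every choice of the matrices $M_j$, Assumption 1 holds with*
$$\Theta=\{g:\|g-g^0\|_\infty\le1\},\qquad K=2\cdot10^5/m^2,\qquad R=\sqrt{5s}.$$

*Proof.* Obtain $g^D$ from $g^0$ by adding $x_{j-1}$ to each of $y_j,\bar y_j,y_j',z_j,z_j'$, for every $j$. Then $y_j=\bar y_j=y_j'=f_j=f_j'=q_{j-1}$, so $J(g^D)=0$ by (4). Moreover, $g^D\in\Theta\subset\mathcal C$ and $\|g^D-g^0\|=R$.

For every output node $u$ and every $\xi\in\mathbb R^B$, we have
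$$\|J_u(\xi)\|^2\le11\sum_{k\sim u}\xi_k^2,\tag{5}$$
where the sum is over the branches at $u$. Indeed, at a strand node the squared norms of the vectors $V_k^D$ sum to $8+5/m^2$. At $u_j$, $j\ge1$, these vectors form two orthonormal families. At $u_0$ they form one orthonormal family and one vector of squared norm at most $10$. In each case, (5) follows from the Cauchy–Schwarz inequality. Summing over $u$ gives $\|J(\xi)\|_F\le5\|\xi\|$.

Now let $g\in\Theta$. Let $\phi$ equal $2$ at the output hubs and $1$ at the strand nodes. Then $L(g)\phi$ is at least $2m$ at each hub and at least $m-4\ge m/2$ at each strand node. As $L(g)^{-1}$ is nonnegative, its row sums are at most $4/m$. By symmetry, $\|L(g)^{-1}\|\le4/m$ as well.

Every degree is at most $2m$, and $\|g-g^D\|_\infty\le2$. By (5), the rows of $J(g)=J(g-g^D)$ have norm at most $10\sqrt m$. By (3), those of $P_O^D-P_O(g)$ have norm at most $40/\sqrt m$. Hence those of $E:=V(g)-V^D$ have norm at most $80/\sqrt m$, and
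$$\|D_O\operatorname{diag}(\xi)E\|_F^2\le\sum_u2m\cdot\frac{80^2}m\sum_{k\sim u}\xi_k^2\le160^2\|\xi\|^2.$$
The matrix $X=J(\xi)+D_O\operatorname{diag}(\xi)E$ in (1) therefore satisfies $\|X\|_F\le165\|\xi\|$. We conclude that $\|\nabla^2Q(g)\|\le\frac2n\cdot\frac4m\cdot165^2\le K$. ∎

### C. A small cost reveals the vector $x_{s-1}$

The next lemma holds on all of $\mathcal C$, however large or uneven the conductances are. Given $g$, let $\hat x$ be the normalized orthogonal projection of $y_s$ onto $H$, with $\hat x=0$ if this projection vanishes.

**Lemma 4.** *If $g\in\mathcal C$ and $(\hat x^\top x_{s-1})^2<3/4$, then*
$$Q(g)\ge\frac1{12000\,m^2s},\qquad\|P_O(g)-P_O^D\|_F\ge\frac1{160\,m\sqrt s}.$$

*Proof.* Let $\mu\ge1$ be the maximum of $\lambda$ and all entries of the vectors $y_j,\bar y_j,y_j',f_j,f_j'$. Since $z+h\le mf$ and $z'+h'\le mf'$, the conductances at any output node sum to at most $2m\mu$. Hence $\|L(g)\|\le4m\mu$.

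By (4), any two of $y,\bar y,f$ differ by at most $\sqrt5\|J_w\|$, and any two of $y',\bar y,f'$ differ by at most $\sqrt5\|J_{w'}\|$. Divide the rows of $J$ into $3s$ groups: for each block $j$, the hub $u_{j-1}$, the nodes $w$, and the nodes $w'$. The Frobenius norms of these groups sum to at most $\sqrt{3s}\|J\|_F$. Starting at $u_0$, apply the triangle inequality along the chain, using that each $M_j$ is an isometry. This shows that each of the five vectors of block $j$ is within $\sqrt{15s}\|J\|_F$ of $\lambda q_{j-1}$.

Suppose that $\sqrt{15s}\|J\|_F\le\mu/10$. Then $\mu\le4\lambda+\mu/10$, so $\mu\le5\lambda$ and $\|y_s/\lambda-q_{s-1}\|\le1/2$. Projecting onto $H$, we find that the unit vector $x_{s-1}$ is within $1/2$ of a multiple of $\hat x$. This gives $(\hat x^\top x_{s-1})^2\ge3/4$, a contradiction.

Therefore $\|J\|_F^2>\mu^2/(1500s)$. By (3), we have $Q\ge\|J\|_F^2/(n\|L\|)$ and $\|P_O-P_O^D\|_F\ge\|J\|_F/\|L\|$, which give both bounds. ∎

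### D. The information carried by one relaxation

Consider $s$ players, where player $j$ knows $M_j$ and runs all controllers in block $j$. In an *exchange*, all players simultaneously announce a message. Each message depends only on the player's own matrix and on earlier announcements.

**Lemma 5.** *There are admissible reading errors, depending only on the data and the current conductances, with the following property. For any $b$-bit rule and any fixed seed, the players can simulate each round by two exchanges of at most $25mb$ bits per player.*

*Proof.* Eliminate the strand nodes from the equations of the free state. This can be done block by block. The matrix $\Phi\in\mathbb R^{s\times n}$ of potentials at the output hubs then satisfies
$$Y\Phi=F,\qquad Y=\sum_jY_j,\quad F=\sum_jF_j,$$
where player $j$ can compute $Y_j$ and $F_j$. The symmetric matrix $Y_j$ is supported on the hubs of block $j$, as are the rows of $F_j$. The pair is thus described by at most $3+2n\le5m$ numbers.

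Each of these numbers is the current between one hub and the block, when the hubs and inputs are held at suitable potentials in $[-3,3]$. By the maximum principle, its magnitude is at most $6(m+1)2^b\le2^{2b}$. In the first exchange, each player announces these numbers rounded to multiples of $2^{-2b}$. This takes at most $5b$ bits per number. All players then solve the rounded system $\tilde Y\tilde\Phi=\tilde F$.

To bound the error, observe that for every $g\in\mathcal C$,
$$\phi^\top L(g)\phi\ge\sum_{\text{strands}}\left(2\phi_w^2+2\phi_{w'}^2+(\phi_{u_{j-1}}-\phi_w)^2\right)\ge\|\phi\|^2.$$
As $Y$ is a Schur complement of $L(g)$, it follows that $Y\succeq I$. Also $\|\tilde Y-Y\|\le4\cdot2^{-2b}$, so $\|\tilde Y^{-1}\|\le2$. The columns of $\tilde F-F$ have norm at most $2\sqrt s\,2^{-2b}$, and those of $\Phi$ have norm at most $3\sqrt s$. From
$$\tilde Y(\tilde\Phi-\Phi)=(\tilde F-F)-(\tilde Y-Y)\Phi,$$
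we see that every entry of $\tilde\Phi-\Phi$ has magnitude at most $28\sqrt s\,2^{-2b}\le2^{-b-1}$.

Each player now computes the potentials in its own block, with the hubs held at $\tilde\Phi$. By linearity and the maximum principle, these are also correct to within $2^{-b-1}$. The resulting voltages are correct to within $2^{-b}$, and we take them as the readings. In the second exchange, each player announces the broadcasts of its at most $7m+1$ controllers. ∎

### E. Short messages do not reveal the vector

For a symmetric $d\times d$ matrix $\rho$, define
$$\psi(\rho):=\max_{0\preceq Z\preceq I}\operatorname{tr}\left(Z\left(\rho-\tfrac{12}dI\right)\right).$$
When $\rho$ is the second moment of a random unit vector, $\psi(\rho)$ measures how much of that vector is concentrated in a few directions. By definition,
$$\operatorname{tr}(Z\rho)\le\psi(\rho)+\tfrac{12}d\operatorname{tr}Z\quad\text{whenever }0\preceq Z\preceq I.\tag{6}$$

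**Lemma 6.** *Let $U$ be a Haar matrix in $O(d)$, conditioned on a set of measure $\alpha>0$. There is a matrix $S$ with $0\preceq S\preceq I$ and $\operatorname{tr}S\le(24/d)\ln(1/\alpha)$ such that*
$$\psi\left(\mathbb E[Uxx^\top U^\top]\right)\le x^\top Sx\quad\text{for every unit vector }x.$$

The proof is given in Appendix B.

**Lemma 7.** *Let $T+1$ players hold independent Haar matrices $U_1,\dots,U_{T+1}\in O(d)$. Let $x_0$ be a fixed unit vector and $x_j=U_jx_{j-1}$. Suppose that $\hat x$, with $\|\hat x\|\le1$, is determined by $T$ exchanges of $\beta$ bits per player. Then*
$$\mathbb E(\hat x^\top x_{T+1})^2\le\frac{12}d+\frac{200\beta T^2}{d^2}.$$

*Proof.* Let $\Pi_r$ denote the announcements in the first $r$ exchanges. The tuples of matrices that produce a given $\Pi_r$ form a product set $A_1^r\times\dots\times A_{T+1}^r$. Here $A_j^r$ consists of the matrices consistent with the announcements of player $j$. Given $\Pi_r$, the matrices are therefore independent, and $U_j$ is Haar conditioned on $A_j^r$.

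Let $\alpha_j^r$ be the measure of $A_j^r$. The ratio $\alpha_j^r/\alpha_j^{r-1}$ is the conditional probability of the $r$-th message of player $j$. That message has entropy at most $\beta\ln2$, so
$$\mathbb E\ln(1/\alpha_j^r)\le r\beta\ln2.\tag{7}$$

Let $\mathcal F_r$ be generated by $\Pi_r$ and $U_1,\dots,U_r$, and define $\rho_r=\mathbb E[x_{r+1}x_{r+1}^\top\mid\mathcal F_r]$. Then $\rho_0=I/d$ and $\psi(\rho_0)=0$. For $r\ge1$, let $S_r$ be the matrix that Lemma 6 assigns to $A_{r+1}^r$. Given $\mathcal F_r$, the vector $x_r$ is known and $U_{r+1}$ is Haar conditioned on $A_{r+1}^r$. Hence $\psi(\rho_r)\le x_r^\top S_rx_r$.

Because announcements are simultaneous, $A_{r+1}^r$ is determined by $\Pi_{r-1}$ and $U_{r+1}$. On the other hand, $x_r$ is determined by $\mathcal F_{r-1}$ and $U_r$. Thus $S_r$ and $x_r$ are independent given $\mathcal F_{r-1}$. With $Z=\mathbb E[S_r\mid\mathcal F_{r-1}]$, inequality (6) gives
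$$\mathbb E[\psi(\rho_r)\mid\mathcal F_{r-1}]\le\operatorname{tr}(Z\rho_{r-1})\le\psi(\rho_{r-1})+\tfrac{12}d\operatorname{tr}Z.$$
Taking expectations, and using Lemma 6 and (7), we obtain
$$\mathbb E\psi(\rho_T)\le\frac{288\ln2}{d^2}\sum_{r=1}^Tr\beta\le\frac{200\beta T^2}{d^2}.$$
The claim follows from (6) with $Z=\hat x\hat x^\top$ and $\rho=\rho_T$. ∎

### F. Proof of Theorem 2

a) Assumption 1 holds by Lemma 3. Algorithm 1 stays in $\Theta\subset[1,2^b]^B$. All voltages lie in $[-6,6]$, so each gradient entry has error at most $13\cdot2^{-b}$. Since $B\le m^2$ and $t^2\le m$, we get $\|\eta^\tau\|\le13/m^3\le KR/(2t^2)$. Proposition 1 now applies.

b) Fix the seed, and use the reading errors of Lemma 5. The players simulate $t$ rounds by $T=2t=s-2$ exchanges with $\beta=25mb$. Player $s$ has no private information, because $M_s=I$. Its messages and its final conductances are therefore determined by the announcements of the other $T+1$ players. The same is then true of the vector $\hat x$ associated with $g^t$.

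Apply Lemma 7 on $H$, with $d=m-1\ge m/2$. This gives
$$\mathbb E(\hat x^\top x_{s-1})^2\le\frac{24+80000\,bt^2}m\le\frac1{20}.$$
By Markov's inequality, the hypothesis of Lemma 4 holds with probability at least $9/10$. Since $KR^2=10^6s/m^2$, $s=2(t+1)$ and $B\ge7m\sqrt s$, the conclusions of Lemma 4 are the required bounds. Averaging over the seed completes the proof. ∎

**Remark 1 (Random errors).** The errors need not be adversarial. Suppose they are independent centred Gaussians with standard deviation $2^{-b}$. Apply Theorem 2, with $2b$ in place of $b$, to the rule that adds such noise to its own readings. There are $tBn\le m^3\le2^{3b/2}$ readings, each shifted by at most $2^{-2b}$. By the chain rule for relative entropy and Pinsker's inequality, removing the shifts changes any probability by at most $2^{-b/4}$.

**Remark 2 (Nudging).** Equilibrium Propagation with positive nudging and quadratic loss also measures a state in which each output is tied to its target by a fixed conductance $\nu$. For $\nu\le2^b$, the proof of Lemma 5 applies to this state, with $L+\nu I$ in place of $L$. Part b) therefore remains true if such measurements are allowed, each counting as a round.

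**Remark 3 (The box).** All positions in our network have norm at most $\sqrt{10}$. By (2), $\nabla Q$ is Lipschitz on the whole of $\mathcal C$ with constant $K'=40/m$. In terms of this larger constant, Lemma 4 gives only $Q(g^t)=\Omega(K'R^2/(bt^4))$.

## V. Two samples and a fixed tuning range

Theorem 2 uses many samples and a Lipschitz constant on a bounded box. Both features can be removed if broadcasts are excluded and the tuning range is fixed. The inputs then screen distant parts of the circuit from one another, and a propagation argument in the spirit of [11], [12] becomes available.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. For all integers $t,b\ge1$ and all $\kappa\ge2$, there is a tree of maximum degree three with two data sets, each of two samples, that satisfy Assumption 1 with $\Theta=\mathcal C$ and common $g^0,K,R$. Every deterministic $b$-bit rule that makes no broadcasts and uses only conductances in $[1,\kappa]$ satisfies*
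$$Q(g^t)\ge\frac{cKR^2}{\kappa^3b^2t^2}$$
*on one of the data sets, for some admissible reading errors.*

*Proof.* Let $\Lambda=\lceil\kappa(b+4)\rceil$, and in this proof let $m=t\Lambda+1$. Identify positions in $\mathbb R^2$ with complex numbers, and write $\omega=\sqrt{-1}$.

Take a path with nodes $k=-m-1,\dots,m+1$ at positions $\omega^k$. The two ends are inputs, and the other nodes are outputs. The branch from $k$ to $k+1$ has conductance $y_k$. Each output $k$ is also joined, with conductance $z_k$, to its own input at $3\omega^k$. This defines data set 1. In data set 2, the input attached to node $0$ is moved to $4-\omega$.

Except at node $0$ in data set 2, we have
$$-J_k=\omega^k\left((2z_k-y_k-y_{k-1})+\omega(y_k-y_{k-1})\right),$$
so that $|J_k|\ge|y_k-y_{k-1}|$. At the exceptional node,
$$-J_0=(3z_0-y_0-y_{-1})+\omega(y_0-y_{-1}-z_0).$$
Taking the component along $1+3\omega$ gives $|J_0|\ge|y_0-2y_{-1}|/2$. For data set $\sigma\in\{1,2\}$, it follows that
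$$|y_m-\sigma y_{-m-1}|\le2\sum_k|J_k|\le2\sqrt{2m+1}\,\|J\|_F.\tag{8}$$

Data set 1 is realised by $g^0=\mathbf 1$. Data set 2 is realised by raising $y_k$ for $k\ge0$, and $z_k$ for $k\ge1$, to $2$. All free voltages have magnitude at most $7$. By (2), Assumption 1 holds with $K=98$ and $R^2=2m+1$.

Run the rule on both data sets, with exact readings in the first run. Let $\mathcal B_r$ be the set of branches incident to an output $k$ with $|k|>r$. We choose the errors in the second run so that, after $\tau$ rounds, the controllers in $\mathcal B_{\tau\Lambda}$ have the same information in both runs. This holds for $\tau=0$.

Suppose it holds for some $\tau<t$, and let $r=\tau\Lambda$. In the next round, the conductances in $\mathcal B_r$ agree. For either sample, the difference $\phi$ between the free potentials in the two runs satisfies $|\phi_r|\le7$, $\phi_{m+1}=0$, and
$$y_{k-1}(\phi_{k-1}-\phi_k)=y_k(\phi_k-\phi_{k+1})+z_k\phi_k,\qquad r<k\le m.$$
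Up to a change of sign, $\phi_m\ge0$. Backward induction then gives $\phi_{k-1}\ge(1+1/\kappa)\phi_k\ge0$. As $(1+1/\kappa)^\kappa\ge2$, we obtain $|\phi_k|\le2^{-b-1}$ for $k\ge r+\Lambda$. The same argument applies to $k\le-r-\Lambda$. Hence the readings of the first run on $\mathcal B_{r+\Lambda}$ are admissible in the second run, which completes the induction.

Since $m>t\Lambda$, the final values of $y_m$ and $y_{-m-1}$ agree in the two runs. As $y_{-m-1}\ge1$, the left side of (8) is at least $1/2$ for one value of $\sigma$. Using $\|L\|\le5\kappa$ in (3), we find for that data set
$$Q(g^t)\ge\frac{\|J\|_F^2}{10\kappa}\ge\frac1{160\kappa(2m+1)}=\frac{KR^2}{15680\,\kappa(2m+1)^2}.$$
The result follows because $2m+1\le15\kappa bt$. ∎

Both data sets are realised in $[1,2]^B$. Algorithm 1 with $\Theta=[1,\kappa]^B$ is thus a rule of the kind considered here, and it achieves $O(KR^2/t^2)$ once its readings are accurate enough for Proposition 1.

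## VI. Conclusions

Acceleration improves the guarantee for Contrastive Learning from order $1/t$ to order $1/t^2$. Under Assumption 1, and with finite precision and range, we have shown that no local rule improves it further in the worst case. As in the classical theory, the hard network grows with the horizon, so faster asymptotic convergence on a fixed network remains possible.

Two questions are left open. The first is whether the same bound holds for all $b$-bit rules when $\Theta$ must be the whole of $\mathcal C$. The second is whether, without broadcasts, a large tuning range allows faster learning of a bounded number of samples.

## Appendix

### A. Proof of Proposition 1

All iterates lie in $\Theta$. Write $\delta_\tau=\bar g^\tau-g^D$. Smoothness, convexity and $Q(g^D)=0$ give
$$Q(g^{\tau+1})\le(1-\theta)Q(g^\tau)+\theta\,\nabla Q(\tilde g^\tau)^\top\delta_{\tau+1}+\tfrac{K\theta^2}2\|\delta_{\tau+1}-\delta_\tau\|^2.$$
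The optimality condition for the projection gives
$$(\nabla Q(\tilde g^\tau)+\eta^\tau)^\top\delta_{\tau+1}\le\tfrac{K\theta}2\left(\|\delta_\tau\|^2-\|\delta_{\tau+1}\|^2-\|\delta_{\tau+1}-\delta_\tau\|^2\right).$$
Set $W_0=R^2$ and $W_\tau=(\tau+1)^2Q(g^\tau)/(2K)+\|\delta_\tau\|^2$ for $\tau\ge1$. Since $(1-\theta)/\theta^2=\tau(\tau+2)/4$, the two inequalities yield
$$W_{\tau+1}\le W_\tau+\frac{(\tau+2)\|\eta^\tau\|}K\sqrt{W_{\tau+1}}.$$
Hence $\sqrt{W_{\tau+1}}\le\sqrt{W_\tau}+(\tau+2)\|\eta^\tau\|/K$. As $\sum_{\tau<t}(\tau+2)\le2t^2$, we obtain $W_t\le4R^2$, which proves the claim. ∎

### B. Proof of Lemma 6

Regard $U$ as a vector in $\mathbb R^{d^2}$, and let $\Sigma$ be its second moment matrix. Let $\mathcal P$ be the orthogonal projection onto the eigenspaces of $\Sigma$ with eigenvalues greater than $12/d$, and let $r$ be its rank. Define
$$U'=\mathcal PU,\qquad U''=U-U',\qquad S=\mathbb E[U'^\top U'].$$

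Since $\mathcal P\Sigma(I-\mathcal P)=0$, the product of any entry of $U'$ with any entry of $U''$ has mean zero. Consequently $I=S+\mathbb E[U''^\top U'']$, so $0\preceq S\preceq I$. For the same reason,
$$\mathbb E[Uxx^\top U^\top]=\mathbb E[U'xx^\top U'^\top]+\mathbb E[U''xx^\top U''^\top].$$
For unit vectors $v$ and $x$, the matrix $vx^\top$ has unit Frobenius norm, so $\mathbb E(v^\top U''x)^2\le12/d$. The second term is therefore at most $(12/d)I$. The first term is positive semidefinite with trace $x^\top Sx$. This proves the bound on $\psi$.

It remains to bound $\operatorname{tr}S=\mathbb E\|\mathcal PU\|_F^2$. By the choice of $\mathcal P$, we have $r\le d\operatorname{tr}S/12$.

Let $\Gamma$ be a $d\times d$ matrix with independent standard Gaussian entries. In its polar decomposition $\Gamma=O|\Gamma|$, the factor $O$ is a Haar matrix independent of $|\Gamma|$. By rotation invariance, $\mathbb E|\Gamma|=\gamma I$ for some $\gamma>0$. We have $\mathbb E\operatorname{tr}|\Gamma|^2=d^2$ and $\mathbb E\operatorname{tr}|\Gamma|^4=d^2(2d+1)\le3d^3$. Hölder's inequality gives $d^2\le(\gamma d)^{2/3}(3d^3)^{1/3}$, that is, $\gamma^2\ge d/3$. As $\mathbb E[\Gamma\mid O]=\gamma O$, Jensen's inequality yields
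$$\mathbb E\exp\left(\tfrac d{12}\|\mathcal PO\|_F^2\right)\le\mathbb E\exp\left(\tfrac14\|\mathcal P\Gamma\|_F^2\right)=2^{r/2}.$$

The law of $U$ has density at most $1/\alpha$ with respect to that of $O$. A second application of Jensen's inequality gives
$$\frac d{12}\operatorname{tr}S\le\ln\frac1\alpha+\frac r2\ln2\le\ln\frac1\alpha+\frac d{24}\operatorname{tr}S.$$
Hence $\operatorname{tr}S\le(24/d)\ln(1/\alpha)$. ∎
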